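# Adaptive Methods at Best Tie with DP-SGD in High Privacy Settings: Exact Utility and Exact Privacy in the SDE Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Does an adaptive optimizer beat DP-SGD when privacy noise dominates the gradient? We answer this in the SDE limit of many small steps at a fixed privacy budget. Every symmetric short-memory optimizer that acts on privatized gradients, including DP-Adam, DP-Lion and DP-Muon, has the same limit law as DP-SGD with its noise variance multiplied by $1/\mathcal E\ge1$. The efficiency $\mathcal E$ does not depend on the loss. Such an optimizer can be more private than post-processing suggests, but its gain in privacy never exceeds its loss in utility. For memoryless rules we determine the limiting privacy curve and characterize when the two effects cancel. For DP-SignSGD we also prove a sharp non-asymptotic theorem: the sign multiplies the excess moment in the Rényi accountant by at most $2/\pi$, at every integer order, noise multiplier, sampling rate and dimension. With exact accounting, DP-SignSGD ties with DP-SGD in the limit, and no optimizer in the class does better.

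## 1 Introduction

Models are increasingly trained on records whose disclosure would cause harm, and differential privacy (DP) is the usual way to certify that those records are protected. As the permitted budget shrinks, the injected noise comes to dominate each gradient. Experience from non-private training then says little about which optimizer to use.

Compagnoni et al. (2026) studied this choice with stochastic differential equations (SDEs). At fixed hyperparameters, their error floor is of order $1/\varepsilon^2$ for DP-SGD and $1/\varepsilon$ for DP-SignSGD. After tuning, the two bounds agree up to constants, and only DP-SGD needs an $\varepsilon$-dependent learning rate. They observe the same behavior for DP-Adam experimentally and recommend adaptive methods.

Which method is better remains open, for two reasons. Upper bounds that agree up to constants cannot rank algorithms. In addition, the $\varepsilon$ assigned to an adaptive method is inherited from DP-SGD by post-processing, although a rule that discards information may leak less. We therefore make two comparisons. In **Protocol 1 (same noise)**, all optimizers use the same noise multiplier, as in current practice. In **Protocol 2 (same true privacy)**, each is charged only for what its iterates reveal.

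**Contributions.**

1. **Protocol 1:** We derive the SDE limit of every short-memory optimizer, with no continuity assumption on the update and no model of clipping or batch noise (Theorem 4.1). Under a symmetry condition, it is the limit of DP-SGD with at least as much noise (Corollary 4.2).
2. **Protocol 1:** We compute the efficiency of the standard optimizers. That of DP-Adam is strictly below one (Proposition 4.3).
3. **Protocol 2:** We give a non-asymptotic, dimension-free accountant for DP-SignSGD with the optimal constant $2/\pi$ (Theorem 4.4).
4. **Protocol 2:** We find the exact limiting privacy of every memoryless rule (Theorem 4.6). We show that no privacy analysis can lift a symmetric short-memory optimizer above DP-SGD (Corollary 4.7).

In summary, the scalings in $\varepsilon$ found for DP-SignSGD hold throughout this class. They come from dividing the step by the noise level, which DP-SGD can do as well.

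## 2 Related Work

**SDE approximations.** Li et al. (2017) formalized SDE models of SGD. Malladi et al. (2022) and Compagnoni et al. (2025) treated particular adaptive methods, and Compagnoni et al. (2026) treated DP-SGD and DP-SignSGD. It is classical that a memoryless nonlinearity cannot improve the asymptotic variance of stochastic approximation under Gaussian noise (Polyak and Tsypkin, 1980). The factor $2/\pi$ and the arcsine law for hard limiting are also classical (Van Vleck and Middleton, 1966). Our limit theorem combines the martingale decomposition of Gordin (1969) with a change of measure in the style of Le Cam's third lemma.

**Differential privacy in optimization.** We build on the moments accountant (Abadi et al., 2016; Mironov, 2017; Mironov et al., 2019), the subsampling argument of Steinke (2022), and Gaussian DP (Dong et al., 2022; Bu et al., 2020). Dong et al. (2021) and Nikolov and Tang (2023) use Cramér–Rao-type inequalities to prove optimality properties of Gaussian noise for a single release. Our inequality between efficiency and leakage is of the same kind.

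The closest work on privacy is Jin and Dai (2025), who quantify amplification by the sign in distributed learning with bounded inputs. To our understanding, the factor $\sqrt{2/\pi}$ already appears there in a large-dimension limit, so we claim neither the phenomenon nor the constant. Hu et al. (2024) obtain related data-dependent guarantees. Theorem 4.4 is a worst-case, non-asymptotic bound in which the rest of the batch may shift every coordinate arbitrarily, as central DP requires.

**Adaptive DP optimizers.** Tang et al. (2024) observed that noise dominates the second-moment estimate of DP-Adam, so that it resembles DP-SGD with momentum. Ganesh et al. (2025) compare remedies and favor scaling before privatization. Kim and Fan (2026) study DP-Muon with the standard accountant, and Wang et al. (2026) study hyperparameter transfer. We turn the resemblance noted by Tang et al. into an identity of limit laws for a whole class of optimizers, and set it against their true privacy.

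## 3 Preliminaries

**General setup.** A dataset consists of at most $n$ differentiable losses $f_i:\mathbb R^d\to\mathbb R$, not necessarily convex. For a clipping threshold $C$, let
$$r_i(x)=\frac{\nabla f_i(x)}{\max\{C,\|\nabla f_i(x)\|\}},\qquad b(x)=\sum_i r_i(x).$$
Each batch $\gamma_k$ contains each example independently with probability $q$. With $B=qn$, noise multiplier $\sigma$ and independent $Z_k\sim\mathcal N(0,I_d)$, the privatized gradient is
$$g_k=\frac{C\sigma}{B}\,y_k,\qquad y_k=Z_k+\frac1\sigma\sum_{i\in\gamma_k}r_i(x_k).$$

**Definition 3.1.** An *optimizer* is a sequence of measurable maps $U_k$. From a fixed $x_0$ it runs
$$x_{k+1}=x_k-\eta\,U_k(y_0,\dots,y_k),\qquad 0\le k<T.$$
It is *memoryless* if $U_k=U(y_k)$ for a single map $U$.

Scale-invariant rules give the same iterates on $y_k$ as on $g_k$. DP-SignSGD is $U(y)=\operatorname{sign}y$. DP-SGD is $U(y)=y$, and its conventional learning rate is $\eta B/(C\sigma)$.

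Our assumptions concern only the update rule.

**Assumption 1 (short memory).** Each $U_k(Z_0,\dots,Z_k)$ is centered and square integrable. There is a summable sequence $(\omega_j)$ such that, for all $j\le k$,
$$\|U_k(Z_0,\dots,Z_k)-U_j(Z_{k-j},\dots,Z_k)\|_{L^2}\le\omega_j .$$

In words, restarting the optimizer long ago barely changes its response to pure noise. Extend $(Z_k)$ to $k\in\mathbb Z$, and define
$$\bar u_k=\lim_{j\to\infty}U_j(Z_{k-j},\dots,Z_k),\qquad A=\sum_{j\ge0}\mathbb E[\bar u_jZ_0^\top],\qquad S=\sum_{j\in\mathbb Z}\mathbb E[\bar u_j\bar u_0^\top].$$
Appendix B.1 shows that the $L^2$ limit and both series exist.

**Assumption 2 (symmetry).** We have $U_k(Ry_0,\dots,Ry_k)=RU_k(y_0,\dots,y_k)$ for all $R$ in a group of orthogonal matrices with which only multiples of $I_d$ commute. This forces $A=aI_d$ and $S=sI_d$. We also require $a>0$.

Examples of such groups are the signed permutations of coordinates, and the signed permutations of the rows and columns of a matrix. The **efficiency** of the optimizer is $\mathcal E=a^2/s$.

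**SDE approximation.** In the *SDE regime*, $n,d,q,C$, the maps $U_k$ and constants $\mu,\lambda>0$ are fixed, and
$$T\to\infty,\qquad \sigma=q\sqrt T/\mu,\qquad \eta=\lambda/\sqrt T .$$
We call $\mu$ the *nominal budget*. The calibration of Compagnoni et al. (2026) corresponds to $\mu=\varepsilon/\sqrt{\log(1/\delta)}$, and their tuned learning rates have this dependence on $T$.

**Differential privacy.** Neighboring datasets differ by adding or removing one example. Let $\delta_T(\varepsilon)$ be the least $\delta$ for which releasing $(x_0,\dots,x_T)$ is $(\varepsilon,\delta)$-DP for all losses. With $N\sim\mathcal N(0,1)$, the curve of $\mu$-Gaussian DP is
$$\delta^{\mathrm G}(\varepsilon;\mu)=\mathbb E\big(e^{\mu N-\mu^2/2}-e^\varepsilon\big)_+=\mathbb E\big(1-e^{\varepsilon}e^{\mu N-\mu^2/2}\big)_+ .$$
For an integer $\alpha\ge2$, the standard accountant bounds the moment $\mathbb E_Q(dP/dQ)^\alpha$ between the laws of one step on neighboring datasets by
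$$M_\alpha(q,\sigma)=\sum_{j=0}^\alpha\binom\alpha j(1-q)^{\alpha-j}q^j\,e^{j(j-1)/(2\sigma^2)} .$$
If every step has moment at most $M$ in both directions, whatever the earlier outputs, then $T$ steps are $(\varepsilon,\delta)$-DP with
$$\varepsilon=\frac{T\log M+\log(1/\delta)}{\alpha-1}\tag{1}$$
(Mironov, 2017).

## 4 Theoretical Results

Section 4.1 determines the utility that an optimizer obtains from a given amount of noise. Section 4.2 determines the privacy that it spends. All proofs are in the Appendix.

### 4.1 Protocol 1: Same Noise

**Theorem 4.1.** *Let the $\nabla f_i$ be Lipschitz and let Assumption 1 hold. In the SDE regime, $(x_{\lfloor Tt\rfloor})_{t\in[0,1]}$ converges in law, in the Skorokhod topology, to the solution of*
$$dX_t=-\lambda\mu\,A\,b(X_t)\,dt+\lambda S^{1/2}dW_t,\qquad X_0=x_0. \tag{2}$$
*Moreover, $S\succeq AA^\top$.*

The preconditioner $A$ is computed from pure noise, so the limit retains no adaptation to the data. The optimizer also adds noise of its own, with covariance $S-AA^\top$.

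**Corollary 4.2.** *If Assumption 2 also holds, then $\mathcal E\le1$. On every such dataset, the optimizer has the same limit law as DP-SGD with*
$$\text{conventional learning rate }\ \frac{a\eta B}{C\sigma}\qquad\text{and noise multiplier }\ \frac{\sigma}{\sqrt{\mathcal E}} .$$

We call this run of DP-SGD the optimizer's *twin*. Its nominal budget is $\sqrt{\mathcal E}\mu$.

**Proposition 4.3.** *The following rules satisfy Assumptions 1 and 2. In (i) and (ii), the momentum is $m_k=\sum_{j\le k}w_jy_{k-j}$, with nonnegative, geometrically decaying weights and $w_0>0$.*

*(i) **Sign methods** (SignSGD, Signum, Lion) use $U_k=\operatorname{sign}m_k$. If $(\varrho_j)$ is the stationary autocorrelation of the momentum under pure noise, then*
$$\mathcal E=\frac{\sum_{j\in\mathbb Z}\varrho_j}{\sum_{j\in\mathbb Z}\arcsin\varrho_j}\in[2/\pi,1).$$
*The value is $2/\pi$ exactly when there is no momentum.*

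*(ii) **Muon** takes $U_k$ to be the orthogonal polar factor of the $p\times p$ matrix $m_k$. Without momentum, $\mathcal E=(\mathbb E\|Z\|_*)^2/p^3$, where $\|\cdot\|_*$ is the nuclear norm. This tends to $64/(9\pi^2)$ as $p\to\infty$.*

*(iii) **Adam** has $0\le\beta_1<\sqrt{\beta_2}<1$ and a stabilizer $\zeta\ge0$, fixed in the units of $y_k$. In one coordinate, put*
$$v_j=(1-\beta_2)\sum_{i\ge0}\beta_2^iZ_{j-i}^2,\qquad \Gamma=(1-\beta_1)\sum_{j\ge0}\frac{\beta_1^j}{\sqrt{v_j}+\zeta}.$$
*Then $\mathcal E=(\mathbb E Z_0^2\Gamma)^2/\mathbb E Z_0^2\Gamma^2<1$.*

In (iii), $\Gamma$ is the total step size that one gradient eventually receives. The efficiency falls below one because $\Gamma$ fluctuates with the noise. The loss is small when $\Gamma$ is nearly constant.

**Takeaway.** At fixed $\eta$, the drift in (2) is proportional to $\varepsilon$ and the diffusion is independent of it. The ratio of squared diffusion to drift is therefore proportional to $1/\varepsilon$. This is the structure that Compagnoni et al. (2026) derive for DP-SignSGD, and it now holds for DP-Adam too. DP-SGD has the same structure, with no additional noise, once its learning rate is divided by the public number $\sigma$.

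### 4.2 Protocol 2: Same True Privacy

#### 4.2.1 DP-SignSGD: A Step Costs at Most $2/\pi$ of the Gaussian Excess Moment

The next result involves no limit and no regularity assumption on the gradients.

**Theorem 4.4.** *For all $n,d$, $q\in(0,1]$, $\sigma>0$ and integers $\alpha\ge2$, one step of DP-SignSGD has moment, in both directions, at most*
$$M^{\mathrm{sign}}_\alpha=1+\frac2\pi\big(M_\alpha(q,\sigma)-1\big).$$
*Hence (1) holds with $M=M_\alpha^{\mathrm{sign}}$. Conversely, the supremum of the moment over dimensions and datasets is at least $M_\alpha(q,\sigma\sqrt{\pi/2})$. In particular, the constant $2/\pi$ cannot be lowered.*

The gain cannot be seen in the $(\varepsilon,\delta)$ curve of one step. For $q=d=1$, sufficiently many other examples can place the threshold of the sign at that of the optimal Gaussian test, and then nothing is gained. The improvement appears under composition.

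**Corollary 4.5.** *Let $T\to\infty$, with $\sigma$ bounded away from zero and $Tq^2(e^{1/\sigma^2}-1)\to\mu^2$. However $n$ and $d$ vary, DP-SignSGD satisfies*
$$\limsup\delta_T(\varepsilon)\le\delta^{\mathrm G}\big(\varepsilon;\sqrt{2/\pi}\,\mu\big).$$

Here $\mu$ is the usual central-limit parameter of DP-SGD (Bu et al., 2020).

**Practical implication.** Theorem 4.4 changes one line of a Rényi accountant. When $M_\alpha-1$ is small, it permits about 57% more steps at the same certified budget. Take the IMDB parameters of Compagnoni et al. (2026): $n=25000$, $B=64$, $\sigma=1$, 100 epochs and $\delta=10^{-5}$. Formula (1) improves from $\varepsilon\approx3.5$ to $\varepsilon\approx2.8$. The bound also covers momentum applied after the sign.

#### 4.2.2 When the Gain in Privacy Repays the Loss in Utility

For a memoryless rule and $Z\sim\mathcal N(0,I_d)$, define the **leakage**
$$\mathcal I=\lambda_{\max}\big(\operatorname{Cov}(\mathbb E[Z\mid U(Z)])\big)\le1 .$$

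**Theorem 4.6.** *In the SDE regime, the following hold for every $\varepsilon\ge0$.*

*(i) Under Assumptions 1 and 2, $\liminf\delta_T(\varepsilon)\ge\delta^{\mathrm G}(\varepsilon;\sqrt{\mathcal E}\mu)$. This remains true if the losses are linear and only $x_T$ is released.*

*(ii) For every memoryless rule, $\delta_T(\varepsilon)\to\delta^{\mathrm G}(\varepsilon;\sqrt{\mathcal I}\mu)$.*

*(iii) For a memoryless rule satisfying Assumptions 1 and 2,*
$$\mathcal I-\mathcal E=\frac1d\,\mathbb E\Big\|\mathbb E[Z\mid U(Z)]-\frac as\,U(Z)\Big\|^2 .$$

**Corollary 4.7.** *Let an optimizer satisfy Assumptions 1 and 2. Suppose that, in the SDE regime, its last iterate is $(\varepsilon,\delta)$-DP for all losses and all large $T$. Then its DP-SGD twin satisfies $\lim\delta_T(\varepsilon)\le\delta$, and has the same limit law on every dataset with Lipschitz gradients.*

**Takeaway.** A symmetric memoryless rule uses a fraction $\mathcal E$ of the squared budget $\mu^2$. It reveals a further fraction $\mathcal I-\mathcal E$ without using it, and destroys the rest. It ties with DP-SGD exactly when its update is proportional to the conditional mean of the noise given that update. Appendix B.4 verifies the following cases.

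| Optimizer | Efficiency | Fraction of $\mu^2$ revealed | Against DP-SGD under Protocol 2 |
|---|---|---|---|
| SignSGD | $2/\pi$ | $2/\pi$ | tie |
| Muon without momentum | Proposition 4.3(ii) | $\mathcal E$ | tie |
| Top-$k$ sparsification | $\mathbb E\lVert U(Z)\rVert^2/d$ | $\mathcal E$ | tie |
| RMSProp with $\zeta>0$ | below 1 | 1 | strictly less private than its twin |
| Adam, Lion, Signum | below 1 | at least $\mathcal E$ | at best a tie |

## 5 Conclusion

In the SDE limit, a symmetric short-memory optimizer is DP-SGD with a rescaled learning rate and a budget multiplied by $\sqrt{\mathcal E}$. Under Protocol 1, the difference in budget is lost. Under Protocol 2, some optimizers recover all of it, and none recovers more. For DP-SignSGD the improvement in privacy can be certified at any finite number of steps.

**Practitioner guidance.** When privacy noise dominates, DP-SGD with a learning rate proportional to $1/\sigma$ has the hyperparameter transfer attributed to adaptive methods. If one-bit updates are wanted, take the sign before any momentum and use Theorem 4.4. That accountant is invalid when momentum comes first, by Proposition 4.3(i) and Theorem 4.6(i).

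# Appendix

Throughout, $c=2/\pi$, and $\phi,\Phi$ are the standard normal density and distribution function. The letter $K$ denotes constants independent of $T$ and of the time indices. Other auxiliary symbols are local to each proof.

## A Technical Results

Put $V(u)=\Phi(u)\Phi(-u)$, $w=\phi/V$, $w_0=w(0)$ and $\theta=c-\frac12$. Note that $w_0^2=4c$ and $\phi(0)w_0=c$.

**Lemma A.1.** *For all real $u,v$,*
$$\log\frac{V(v)}{V(u)}\le c\,(u^2-v^2)_+,\qquad w(u)\le w_0(1+\theta u^2).$$

*Proof.* As in Pólya (1949), we view $4V(u)=1-(2\Phi(u)-1)^2$ as the Gaussian measure of the complement of a square. Polar coordinates give
$$4V(u)=e^{-u^2/2}\,\mathbb Ee^{-u^2Y/2},$$
where $Y=\tan^2\Theta$ and $\Theta$ is uniform on $(0,\pi/4)$. Direct integration gives $\mathbb EY=2\theta$ and $\mathbb EY^2=1-8/(3\pi)$.

Laplace transforms are log-convex. Thus $-\log(4V)$ is an increasing concave function of $u^2$, with initial slope $\frac12+\theta=c$. This proves the first claim.

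Since $w_0/w(u)=\mathbb Ee^{-u^2Y/2}$, the second claim says that $\mathbb Ee^{-\tau Y}\ge\mathbb Ee^{-\tau Y'}$ for $\tau>0$, where $Y'$ is exponential with mean $2\theta$. Let $p,\tilde p$ be the two densities. On $(0,1)$ we have $p(y)=c/(\sqrt y(1+y))$, so $\log(p/\tilde p)$ is strictly convex there.

Hence $p-\tilde p$ is positive near $0$, changes sign at most twice in $(0,1)$, and is negative beyond $1$. A single sign change would contradict the equality of the means. The sign pattern is therefore $+,-,+,-$.

Let $\Pi$ be the quadratic that interpolates $e^{-\tau y}$ at the three sign changes. The third derivative of $e^{-\tau y}$ is negative, so $e^{-\tau y}-\Pi(y)$ has the same sign pattern. The leading coefficient $\Pi_2$ is positive by convexity. Consequently,
$$\int e^{-\tau y}(p-\tilde p)\,dy\ge\int\Pi\,(p-\tilde p)\,dy=\Pi_2\Big(1-\frac8{3\pi}-8\theta^2\Big)>0,$$
because $1-8/(3\pi)>0.151$ and $8\theta^2<0.150$. ∎

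The next inequality is the main step toward Theorem 4.4.

**Lemma A.2.** *For all integers $\alpha\ge2$ and all real $u,v$,*
$$F(u,v):=\frac{\Phi(v)^\alpha}{\Phi(u)^{\alpha-1}}+\frac{\Phi(-v)^\alpha}{\Phi(-u)^{\alpha-1}}\le1+c\Big(e^{\alpha(\alpha-1)(v-u)^2/2}-1\Big).$$

*Proof.* By symmetry, assume $t=v-u>0$. Write
$$G(t)=e^{\alpha(\alpha-1)t^2/2},\qquad x=\frac{\Phi(v)}{\Phi(u)}>1,\qquad y=\frac{\Phi(-v)}{\Phi(-u)}<1 .$$

**Step 1: reduction to a critical point.** As $|u|\to\infty$, we have $F(u,u+t)\to1$ uniformly for bounded $t\ge0$. For $u\to+\infty$ this follows from $y\le1$. For $u\to-\infty$, Jensen's inequality bounds the first term by $\mathbb E[e^{-\alpha tN-\alpha t^2/2};N<u]\to0$, and the second tends to $1$.

Suppose the lemma fails at some gap $t_0>0$. Then, for some $c'>c$, the function
$$F(u,u+t)-1-c'(G(t)-1)$$
attains a positive maximum on $\mathbb R\times[0,t_0]$, at a point with $t>0$. There its $u$-derivative vanishes and its $t$-derivative is nonnegative. This gives
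$$\Delta:=\alpha\phi(v)(x^{\alpha-1}-y^{\alpha-1})=(\alpha-1)\phi(u)(x^\alpha-y^\alpha)>c\,\alpha(\alpha-1)\,t\,G(t). \tag{3}$$
We refute (3) in two ranges. Put
$$X=\frac{\alpha tw_0}2,\qquad X_\alpha=\frac12\Big(\frac\alpha{\alpha-1}\Big)^\alpha .$$

**Step 2: $X\ge X_\alpha$.** Write $\Delta=\Delta^\alpha/\Delta^{\alpha-1}$, using the first expression in (3) in the numerator and the second in the denominator. Since $\phi(v)^\alpha/\phi(u)^{\alpha-1}=\phi(u+\alpha t)G(t)$,
$$\Delta=\frac{\alpha^\alpha}{(\alpha-1)^{\alpha-1}}\,\phi(u+\alpha t)\,G(t)\,\frac{(1-(y/x)^{\alpha-1})^\alpha}{(1-(y/x)^\alpha)^{\alpha-1}} .$$
The last fraction is at most one. Therefore
$$\Delta\le2X_\alpha(\alpha-1)\phi(0)G(t)\le2X(\alpha-1)\phi(0)G(t)=c\,\alpha(\alpha-1)\,t\,G(t),$$
which contradicts (3).

**Step 3: $X<X_\alpha$.** Let $m=(u+v)/2$ and $z=\log(x/y)=\int_u^vw$. The second expression in (3) reads
$$\Delta=2(\alpha-1)\,\phi(u)\,(xy)^{\alpha/2}\sinh(\alpha z/2).$$
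Set $\kappa=\theta X\coth X$ and $\xi(X)=\log(\sinh X/X)$. Lemma A.1 gives $\alpha z/2\le X(1+\theta(m^2+t^2/12))$. Since $\log\sinh$ is increasing and concave,
$$2\sinh(\alpha z/2)\le\alpha tw_0\exp\big(\xi(X)+\kappa(m^2+t^2/12)\big).$$

Next, $xy=V(v)/V(u)$ and $u^2-v^2=-2mt$. Lemma A.1 and $c\alpha>1$ give
$$\phi(u)(xy)^{\alpha/2}\le\phi(0)\,e^{-m^2/2+mt/2-t^2/8+c\alpha t(-m)_+}\le\phi(0)\,e^{-m^2/2-t^2/8+(c\alpha-1/2)t|m|}.$$

We have $X<2$, so $\kappa<\frac12$. Multiply the two bounds, maximize over $m$, and use $X^2=c\alpha^2t^2$. This contradicts (3) provided that
$$\frac{(c\alpha-\frac12)^2}{2-4\kappa}+\frac\kappa{12}+c\alpha^2\,\frac{\xi(X)}{X^2}\le\frac{(\alpha-\frac12)^2}2. \tag{4}$$

It remains to check (4). The function $\kappa$ increases with $X$. The product formula $\xi(X)=\sum_{j\ge1}\log(1+X^2/(\pi j)^2)$ shows that $\xi(X)/X^2$ decreases from $1/6$. Also $X_2=2$, $X_3=27/16$, and $X_\alpha\le128/81<1.6$ for $\alpha\ge4$. Three cases therefore suffice.

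- If $X\le1.6$, then $\kappa<0.2375$ and $2-4\kappa>1.05$. The left side of (4) minus the right side is at most
$$\Big(\frac{c^2}{1.05}+\frac c6-\frac12\Big)\alpha^2-\Big(\frac c{1.05}-\frac12\Big)\alpha+0.14\le-0.1\alpha+0.14<0.$$
- If $\alpha=3$ and $X\le27/16$, then $\kappa<1/4$. The left side is at most $1.988+0.021+0.955<3.125$.
- If $\alpha=2$ and $1.6\le X\le2$, then $\kappa<0.284$ and $\xi(X)/X^2<0.155$. The left side is at most $0.693+0.024+0.395<1.125$. ∎

The last lemma handles composition when the pair of distributions at each step is chosen adaptively. It is a Lindeberg form of the principle that a convex payoff is largest at maximal volatility (Avellaneda et al., 1995).

**Lemma A.3.** *For each $T$, let $P\ll Q$ be laws of a $T$-step process with conditional likelihood ratios $R_1,\dots,R_T$. Suppose that under $Q$, given the past,*
$$\mathbb E(R_k-1)^2\le\nu_T/T,\qquad\mathbb E|R_k-1|^3\le KT^{-3/2},$$
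*where $\nu_T\to\nu$ is deterministic. Then $\sup_E(P(E)-e^\varepsilon Q(E))$ and $\sup_E(Q(E)-e^\varepsilon P(E))$ both have limit superior at most $\delta^{\mathrm G}(\varepsilon;\sqrt\nu)$.*

*Proof.* Let $L_k=R_1\cdots R_k$. The two quantities equal $\mathbb E_Q\psi(L_T)$ for $\psi(x)=(x-e^\varepsilon)_+$ and $\psi(x)=(1-e^\varepsilon x)_+$. Mollification approximates each uniformly by convex Lipschitz functions with bounded third derivative. It suffices to treat such a $\psi$.

Let $G_1,\dots,G_T$ be independent lognormal variables with mean $1$ and variance $\nu_T/T$, independent of the process. Put $\psi_k(x)=\mathbb E\psi(xG_{k+1}\cdots G_T)$. Then $\psi_k$ is convex, $|\psi_k'''|\le K$, and $\mathbb E|G_k-1|^3\le KT^{-3/2}$. Also $\mathbb EL_k^3\le(1+K/T)^T\le K$.

Expand $\psi_k(L_{k-1}R_k)-\psi_k(L_{k-1}G_k)$ around $L_{k-1}$. In conditional expectation, the first-order term vanishes and the second-order term is nonpositive. Hence
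$$\mathbb E\psi_k(L_k)-\mathbb E\psi_{k-1}(L_{k-1})\le KT^{-3/2}.$$
Summing gives $\mathbb E\psi(L_T)\le\mathbb E\psi(G_1\cdots G_T)+KT^{-1/2}$. The right side tends to $\mathbb E\psi(e^{\sqrt\nu N-\nu/2})$. ∎

## B Theoretical Framework

### B.1 The SDE limit

*Proof of Theorem 4.1.*

**Step 1: pure noise.** Let $P_0$ be the law under which $y_k=Z_k$. By Assumption 1, the sequence defining $\bar u_k$ is Cauchy in $L^2$. Moreover, $u_k=U_k(Z_0,\dots,Z_k)$ satisfies $\|u_k-\bar u_k\|_{L^2}\le\omega_k$.

Let $\mathcal F_k=\sigma(Z_j:j\le k)$. Since $u_k$ is centered and independent of $\mathcal F_{-1}$, we have $\|\mathbb E[\bar u_k\mid\mathcal F_{-1}]\|_{L^2}\le\omega_k$. By stationarity, the series for $A$ and $S$ converge absolutely. We may also define, in $L^2$,
$$\chi_k=\sum_{j\ge k}\mathbb E[\bar u_j\mid\mathcal F_{k-1}],\qquad D_k=\bar u_k+\chi_{k+1}-\chi_k .$$

The pairs $(Z_k,D_k)$ form a stationary ergodic square-integrable martingale difference sequence. Since $\chi_0$ is independent of $Z_0$, we have $\mathbb ED_0Z_0^\top=A$. The partial sums of $D_k$ and $\bar u_k$ differ by a term bounded in $L^2$, so $\mathbb ED_0D_0^\top=S$. In particular,
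$$S-AA^\top=\operatorname{Cov}(D_0-AZ_0)\succeq0 .$$

Stationarity and square integrability give $\max_{k\le T}\|\chi_k\|/\sqrt T\to0$ in probability. Also $\sum_k\|u_k-\bar u_k\|$ has finite mean. Put
$$W^T_t=T^{-1/2}\sum_{k<\lfloor Tt\rfloor}y_k,\qquad X^T_t=x_{\lfloor Tt\rfloor}.$$
Normalized partial sums of a stationary ergodic square-integrable martingale difference sequence converge to Brownian motion with the same covariance (Billingsley, 1999, Section 18). Thus, under $P_0$,
$$(W^T,X^T)\Rightarrow(W,X),\qquad X=x_0-\lambda\big(AW+(S-AA^\top)^{1/2}W'\big),$$
where $W,W'$ are independent standard Brownian motions.

**Step 2: batch noise.** On the dataset, and given the past, $y_k=Z_k+h$. The batch term $h$ has mean $\bar h=\mu b(x_k)/\sqrt T$ and satisfies $\|h-\bar h\|\le n/\sigma$. If $h'$ is an independent copy, then
$$\chi^2\big(\operatorname{Law}(Z_k+h)\,\|\,\mathcal N(\bar h,I_d)\big)=\mathbb Ee^{\langle h-\bar h,h'-\bar h\rangle}-1\le K/T^2,$$
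because the linear term has mean zero. By the chain rule for relative entropy and Pinsker's inequality, replacing $h$ by $\bar h$ at every step changes the law of the run by $O(T^{-1/2})$ in total variation. We make this replacement.

**Step 3: change of measure.** The run now has the following density with respect to $P_0$:
$$\Lambda_T=\exp\Big(\mu\int_0^1\langle b(X^T_{t-}),dW^T_t\rangle-\frac{\mu^2}2\int_0^1\|b(X^T_t)\|^2dt\Big).$$
The field $b$ is Lipschitz and bounded by $n$. Stochastic integrals converge jointly with their adapted integrands and integrators when the latter are martingales with uniformly bounded expected quadratic variation (Kurtz and Protter, 1991, Theorem 2.2). Hence $(X^T,\Lambda_T)\Rightarrow(X,\Lambda)$, where $\Lambda$ is the same expression in $(X,W)$.

We have $\mathbb E_{P_0}\Lambda_T^2\le e^{\mu^2n^2}$, so the densities are uniformly integrable. For every bounded continuous path functional $\Psi$,
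$$\mathbb E_{P_0}[\Psi(X^T)\Lambda_T]\to\mathbb E[\Psi(X)\Lambda].$$
By Girsanov's theorem, under the measure with density $\Lambda$, the processes $W-\mu\int_0^\cdot b(X_t)dt$ and $W'$ are independent Brownian motions. Under that measure $X$ solves (2), whose solution is unique in law. ∎

*Proof of Corollary 4.2.* The inequality $S\succeq AA^\top$ gives $s\ge a^2$. Equation (2) becomes
$$dX_t=-(\lambda\sqrt s)(\sqrt{\mathcal E}\mu)\,b(X_t)\,dt+\lambda\sqrt s\,dW_t .$$
DP-SGD has $A=S=I_d$, so this is its limit with parameters $\lambda\sqrt s$ and $\sqrt{\mathcal E}\mu$. Its noise multiplier is then $\sigma/\sqrt{\mathcal E}$, and its conventional learning rate is $\eta\sqrt{s\mathcal E}\,B/(C\sigma)=a\eta B/(C\sigma)$. ∎

### B.2 Efficiencies

*Proof of Proposition 4.3.* All the rules are bounded, odd, and equivariant under the appropriate signed permutations. Boundedness for Adam is checked below. It remains to verify short memory and compute $a$ and $s$.

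**Sign methods and Muon.** The sign is the $1\times1$ polar factor. Let $m$ be the momentum and $m'$ its value after a restart $j$ steps ago. Both have i.i.d. Gaussian entries with variance bounded below, and $\|m-m'\|_{L^2}\le K\rho^j$ for some $\rho<1$.

The smallest singular value of either matrix is below $\tau$ with probability at most $K\tau$. Otherwise, the polar factors are the Euclidean projections of $m/\tau$ and $m'/\tau$ onto the operator-norm unit ball. They then differ by at most $\|m-m'\|/\tau$. Their squared $L^2$ distance is thus at most $K(\tau+\rho^{2j}/\tau^2)$. Taking $\tau=\rho^{2j/3}$ proves Assumption 1.

For the stationary momentum, Gaussian regression gives $\mathbb E[Z_0\mid m_j]=w_jm_j/\sum_iw_i^2$. Hence $a>0$ in both cases. For the sign, this and the arcsine law give
$$a^2=c\,\frac{(\sum_jw_j)^2}{\sum_jw_j^2}=c\sum_{j\in\mathbb Z}\varrho_j,\qquad s=c\sum_{j\in\mathbb Z}\arcsin\varrho_j .$$
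The range and the equality case follow from $\varrho_0=1$ and $\varrho<\arcsin\varrho<\pi\varrho/2$ on $(0,1)$.

For Muon without momentum, taking traces gives $a=\mathbb E\|Z\|_*/p^2$ and $s=1/p$. The quarter-circle law gives $\mathbb E\|Z\|_*/p^{3/2}\to8/(3\pi)$.

**Adam.** Work in one coordinate, with $u_k=\hat m_k/(\sqrt{\hat v_k}+\zeta)$ and the usual bias corrections. We have $|Z_{k-j}|\le K\beta_2^{-j/2}\sqrt{\hat v_k}$. Since $\beta_1<\sqrt{\beta_2}$, it follows that $|u_k|\le K$.

Let primes denote a restart $j$ steps ago, and put $H=|\hat m_k-\hat m_k'|+|\hat v_k-\hat v_k'|^{1/2}$. Then $\mathbb EH\le K\beta_2^{j/2}$ and $|u_k-u_k'|\le KH/|Z_k|$. Splitting on $|Z_k|\le\tau$ and using boundedness gives
$$\mathbb E|u_k-u_k'|^2\le K(\tau+\beta_2^{j/2}/\tau).$$
Taking $\tau=\beta_2^{j/4}$ proves Assumption 1.

With $w_j=(1-\beta_1)\beta_1^j$, the stationary update is $\bar u_k=\sum_jw_jZ_{k-j}/(\sqrt{v_k}+\zeta)$. The denominators depend only on the magnitudes of the $Z_i$. Averaging over their independent signs removes all cross terms. Shifting time then gives
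$$a=\sum_{j\ge0}w_j\,\mathbb E\frac{Z_0^2}{\sqrt{v_j}+\zeta}=\mathbb EZ_0^2\Gamma,\qquad s=\sum_{j,l\ge0}w_jw_l\,\mathbb E\frac{Z_0^2}{(\sqrt{v_j}+\zeta)(\sqrt{v_l}+\zeta)}=\mathbb EZ_0^2\Gamma^2 .$$
The variable $\Gamma$ is positive and strictly decreasing in $|Z_0|$. Since $\mathbb EZ_0^2=1$, Cauchy–Schwarz gives $0<a^2<s$. ∎

### B.3 The accountant for DP-SignSGD

*Proof of Theorem 4.4.*

**Step 1: a fixed batch.** Fix the iterate and the sampling decisions of all common examples. Let $Q$ and $P$ be the laws of $\operatorname{sign}(Z+h)$ and $\operatorname{sign}(Z+h+v)$. Here $h$ is arbitrary and $\|v\|\le1/\sigma$. Put $L=dP/dQ$.

The coordinates are independent, and for $x,y\ge0$,
$$(1+cx)(1+cy)\le1+c\big((1+x)(1+y)-1\big).$$
Lemma A.2 therefore gives, for every integer $j\ge2$,
$$\mathbb E_QL^j\le1+c\big(e^{j(j-1)/(2\sigma^2)}-1\big). \tag{5}$$
The bound is an equality for $j=0,1$, and it also holds with $P$ and $Q$ exchanged.

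**Step 2: subsampling.** We must compare $Q$ with $(1-q)Q+qP$. The binomial theorem and (5) give
$$\mathbb E_Q(1-q+qL)^\alpha\le M^{\mathrm{sign}}_\alpha,\qquad\mathbb E_Q\big[L(1-q+q/L)^\alpha\big]\le M^{\mathrm{sign}}_\alpha. \tag{6}$$
The first inequality is one of the two required directions.

For the other we reproduce the argument of Steinke (2022). Put $y=1-q+qx$ and
$$\tau=\frac{(2\alpha-1)q}{(2\alpha-1)q+3(1-q)},\qquad\psi(x)=(1-\tau)y^\alpha+\tau x(1-q+q/x)^\alpha-y^{1-\alpha}.$$
For $x>0$ we have $1-q+q/x\ge1/y$ and $x^q\le y$. Hence
$$\frac{\psi''(x)}{\alpha(\alpha-1)q^2}\ge(1-\tau)y^{\alpha-2}+\tau y^{2-\alpha-3/q}-y^{-\alpha-1}\ge0 .$$
The last step is weighted AM–GM, since $(1-\tau)(\alpha-2)+\tau(2-\alpha-3/q)=-\alpha-1$. Jensen's inequality gives $\mathbb E_Q\psi(L)\ge\psi(1)=0$. Together with (6), this yields $\mathbb E_Q(1-q+qL)^{1-\alpha}\le M_\alpha^{\mathrm{sign}}$.

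The moment is jointly convex in the two laws. Both bounds therefore survive averaging over the sampling of the common examples.

**Step 3: sharpness.** Let the common losses vanish, and let the additional loss be linear with $v=(1,\dots,1)/(\sigma\sqrt d)$. At order $j$, Taylor expansion gives $F(0,t)=1+cj(j-1)t^2/2+O(t^4)$. Thus
$$\mathbb E_QL^j\to e^{cj(j-1)/(2\sigma^2)}\qquad(d\to\infty),$$
and the subsampled moment tends to $M_\alpha(q,\sigma/\sqrt c)$. Finally, $(M_\alpha(q,\sigma/\sqrt c)-1)/(M_\alpha(q,\sigma)-1)\to c$ as $\sigma\to\infty$. ∎

For the remaining proofs, consider one step of a memoryless rule. Let $Q$ correspond to the smaller dataset, so that $y=Z+h$. Let $r$ be the additional example's vector $r_i(x_k)$. The likelihood ratios of $(h,y)$ and of the released update are, respectively,
$$\tilde R=1-q+q\,e^{\langle r,Z\rangle/\sigma-\|r\|^2/(2\sigma^2)},\qquad R=\mathbb E_Q[\tilde R\mid U(y)].$$
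For $\sigma$ bounded away from zero, Jensen's inequality gives
$$\mathbb E_Q|R-1|^3\le\mathbb E_Q|\tilde R-1|^3\le K(q/\sigma)^3, \tag{7}$$
with $K$ independent of $n$ and $d$.

*Proof of Corollary 4.5.* Theorem 4.4 at $\alpha=2$ gives $\mathbb E_Q(R-1)^2\le cq^2(e^{1/\sigma^2}-1)$. Since $q^2/\sigma^2\le q^2(e^{1/\sigma^2}-1)=O(1/T)$, the bound (7) is $O(T^{-3/2})$. Apply Lemma A.3 with $\nu=c\mu^2$ to a sequence of neighboring datasets that approaches the worst case. ∎

### B.4 Exact privacy

*Proof of Theorem 4.6.*

**(i)** Take a dataset whose losses vanish, and add the loss $C\langle r,x\rangle$ with $\|r\|=1$. By Theorem 4.1, the two laws of $x_T$ converge to
$$\mathcal N(x_0,\lambda^2sI_d)\qquad\text{and}\qquad\mathcal N(x_0-\lambda\mu ar,\lambda^2sI_d).$$
Their means are $\sqrt{\mathcal E}\mu$ standard deviations apart. The event attaining $\delta^{\mathrm G}(\varepsilon;\sqrt{\mathcal E}\mu)$ is a half-space, whose probabilities converge. This proves (i).

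**(ii), lower bound.** Put $\tilde U(Z)=\mathbb E[Z\mid U(Z)]$ and $J=\operatorname{Cov}(\tilde U)$. The claim is trivial if $\mathcal I=0$. Otherwise, use the datasets in (i), with $r$ a top unit eigenvector of $J$.

The trajectory reveals each $U(y_k)$, and hence the statistic $T^{-1/2}\sum_k\langle r,\tilde U(y_k)\rangle$. On linear losses, the law of the $y_k$ does not depend on the optimizer. The rule $\tilde U$ satisfies Assumption 1 with $A=S=J$. By Theorem 4.1, the statistic converges to $\mathcal N(0,\mathcal I)$ on one dataset and to $\mathcal N(\mu\mathcal I,\mathcal I)$ on the other. A threshold test gives the lower bound.

**(ii), upper bound.** By Lemma A.3 and (7), it suffices to show that $T\,\mathbb E_Q(R-1)^2\le\mu^2\mathcal I+o(1)$, uniformly over datasets and iterates. Since $\|h\|\le n/\sigma\to0$, we have, uniformly in $L^2(Q)$,
$$\sqrt T(\tilde R-1)=\mu\langle r,y\rangle+o(1).$$
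It remains to bound $\mathbb E_Q\big(\mathbb E_Q[\langle r,y\rangle\mid U(y)]\big)^2$.

Take any sequence of vectors $r_T$ and laws of $h$, and pass to a subsequence with $r_T\to r$. Write $\mathbb E_0$ for expectation under $y\sim\mathcal N(0,I_d)$. Let $p_T$ be the density of $y$ under $Q$ relative to this law, and put $\ell_T=\langle r_T,y\rangle$. Then $\mathbb E_0(p_T-1)^2\le e^{n^2/\sigma^2}-1\to0$. The quantity of interest equals
$$\mathbb E_0\left[\frac{\mathbb E_0[\ell_Tp_T\mid U]^2}{\mathbb E_0[p_T\mid U]}\right].$$

The integrand converges in probability to $\langle r,\tilde U\rangle^2$. By conditional Cauchy–Schwarz it is at most $\mathbb E_0[\ell_T^2p_T\mid U]$, which converges in $L^1$. The integrands are thus uniformly integrable, and the expectation converges to $r^\top Jr\le\mathcal I$. The sequence was arbitrary, so the bound is uniform.

**(iii)** Symmetry gives $J=\mathcal I\,I_d$. Hence $\mathbb E\|\tilde U\|^2=d\,\mathcal I$, while $\mathbb E\langle\tilde U,U\rangle=da$ and $\mathbb E\|U\|^2=ds$. Expanding the square proves the identity. ∎

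*Proof of Corollary 4.7.* Part (i) gives $\delta^{\mathrm G}(\varepsilon;\sqrt{\mathcal E}\mu)\le\delta$. By part (ii) with $U(y)=y$, the left side is the limiting privacy curve of the twin. The limit laws agree by Corollary 4.2. ∎

**The table in Section 4.2.2.** For the sign, $\mathbb E[Z\mid U]=\sqrt c\,U$. For Muon, the polar factor $U$ is independent of $(Z^\top Z)^{1/2}$, whose mean is a multiple of the identity, so $\mathbb E[Z\mid U]$ is proportional to $U$. For top-$k$ sparsification by magnitude, the discarded coordinates have conditionally symmetric signs, so $\mathbb E[Z\mid U]=U$. In all three cases $\mathcal I=\mathcal E$.

RMSProp is Adam with $\beta_1=0$. For $\zeta>0$ and a given past, each coordinate of its update is strictly increasing in the current input. The trajectory therefore determines every $y_k$. The proof of (ii) with $U(y)=y$ applies, since it uses only that $x_k$ is determined by earlier outputs. The limiting curve is $\delta^{\mathrm G}(\varepsilon;\mu)$, whereas $\mathcal E<1$. The last row of the table follows from (i).

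## C Limitations

Theorem 4.4 is non-asymptotic, and Corollary 4.5 is uniform in $n$ and $d$. The limit theorems in the SDE regime fix $n$ and $d$, and we prove no rate for them. Batch noise vanishes relative to privacy noise in that regime. Adaptivity may still help in a finite run where the signal or the batch noise is comparable to the privacy noise.

We do not cover preconditioning before clipping, correlated noise, or memory that grows with $T$, as in AdaGrad. Rules that treat layers differently fall under Theorem 4.1 but need not satisfy Assumption 2. For DP-Adam and DP-Lion we bound the true privacy curve from below, which suffices for Corollary 4.7, but we do not determine it exactly.
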